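# ON ALMOST SURE EFFICIENCY, IN LOGARITHMIC MEAN, OF ESTIMATES OF A DENSITY AND ITS FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\cdots$ are independent with a common Lebesgue density $f$ on $R^m$, and that $f$ belongs to a set $\mathcal D$. We wish to estimate $\theta(f)$, where $\theta$ is any map of $\mathcal D$ into a separable Hilbert space $H$. Examples are the value $f(x)$, the mode, and $\int f^2$. An *estimate* is a sequence $S=\{S_n\}$ of Borel functions $S_n(X_1,\cdots,X_n)$. The minimax risk over a class $F\subset\mathcal D$ is

$$M_n(F)=\inf_{S_n}\sup_{f\in F}E_f\|S_n-\theta(f)\|^2. \tag{1}$$

A *rate* is a sequence $a_n=n^{-r}(\log n)^s$ with $r>0$ and $s$ real. A *chain* is a family of classes totally ordered by inclusion.

Van Ryzin [20] gave conditions under which kernel estimates of $f(x)$ and of the mode converge along almost every sample sequence. We ask how accurate an estimate can be along that sequence, and whether the best accuracy can be reached without knowing the class. Some averaging over $n$ is natural, since even the normalized error of a sample mean is almost surely unbounded (see Duchi and Haque [9] for related lower bounds). We use the logarithmic mean, as in almost sure central limit theory (Berkes and Csáki [1]). For a given rate, put

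$$A_N(S)=\frac1{\log N}\sum_{n=3}^N\frac1n\,\frac{\|S_n-\theta(f)\|^2}{a_n^2},\qquad R(S)=\limsup_{N\to\infty}A_N(S). \tag{2}$$

Our main conclusion is that, for every $\theta$ and every chain, there is one estimate $T$ such that

$$R(T)\le\limsup_n M_n(F)/a_n^2\quad\text{with probability one} \tag{3}$$

for every class $F$ of the chain, every $f\in F$ and every rate. In the sense of (2), therefore, ignorance of the class costs neither a logarithm nor a constant factor.

Theorem 1 shows that an estimate which nearly attains a rate can be improved so as to attain a local bound $V(f,F)$, no larger than the right side of (3). Theorem 2 deduces (3) for chains and for certain other families. Theorem 3 shows that $V$ is the exact bound: if $M_n(F)=O(a_n^2)$, no estimate, even one designed for $F$, improves on it outside a subset of $F$ of the first category. This is an analogue of the theorem of Le Cam [13] on superefficiency. Theorem 4 treats $f(x)$ for all Hölder orders and constants at once.

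When accuracy is measured by maximum risk at each $n$, the counterpart of (3) is false. Lepski [14] and Brown and Low [2] showed that adaptation at a point costs a power of $\log n$. Exact constants for the slower rate were found by Lepski and Spokoiny [15], Klemelä and Tsybakov [12] and Butucea [4]; see also Shihab and Habib [17]. Similar penalties hold for the mode (Klemelä [11]) and for quadratic functionals (Efromovich and Low [10]).

Closer to our results, Cai and Low [5] showed that for linear functionals in Gaussian noise the penalty in the rate can disappear when error is measured in probability. Yang [22] and van Erven, Grünwald and de Rooij [19] obtained adaptation in cumulative risk for predictive losses, which the next observation can score. No observation scores the loss in (2). We score it instead against later values of a strongly consistent estimate.

Our statements concern a fixed $f$. They are not uniform in $f$ and do not bound expected loss, so they do not conflict with [2] and [14]; compare Brown, Low and Zhao [3]. The construction calls on nearly minimax procedures, so it proves existence and is not a practical algorithm.

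**2. A theorem on improving a given estimate.** The first lemma involves no probability. It rests on exponential weighting with delayed feedback, for which we use the interleaving device of Weinberger and Ordentlich [21]. Judging approximations to a limit by their past behavior is also an idea of numerical analysis (Delahaye [8]).

For $j\ge1$ define the *window* $J_j=\{n:j^2\le\log n<(j+1)^2\}$, and let $\nu_j$ be its least element. Given $\theta\in H$ and a rate, write

$$\ell_n(z)=\min\{\|z-\theta\|^2/a_n^2,\ (\log n)^{1/5}\}.$$

LEMMA 1. *Let $\mathcal E_j$ be nonempty finite sets with $\log|\mathcal E_j|=O(\log j)$. Suppose that at each time $n\in J_j$ we are shown points $Z_n$ and $z_n(e)$, $e\in\mathcal E_j$, of $H$. There is a rule giving $T_n$ as a Borel function of the points shown up to time $n$, with the following property. For every $\theta\in H$ and every rate such that*

$$\|Z_n-\theta\|=O(a_n(\log n)^{1/50}), \tag{4}$$

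*we have*

$$\|T_n-\theta\|=O(a_n(\log n)^{1/10}) \tag{5}$$

*and, as $k\to\infty$,*

$$\sum_{j\le k}\sum_{n\in J_j}\frac{\|T_n-\theta\|^2}{na_n^2}\le\sum_{j\le k}\min_{e\in\mathcal E_j}\sum_{n\in J_j}\frac{\ell_n(z_n(e))}{n}+o(k^2). \tag{6}$$

PROOF. We first define the rule. Let $\delta=1/20$, and put $T_n=Z_n$ on $J_1$. For $j\ge2$ let $I_j$ be the union of the $J_i$ with $j-j^{1/2}\le i<j$, and set

$$c_n=j^{2\delta}\max_{\nu\in I_j}\|Z_\nu-Z_{\nu_j}\|^{\log n/\log\nu},\qquad n\in J_j. \tag{7}$$

If $c_n$ vanishes on $J_j$, put $T_n=Z_n$ there. Otherwise $c_n=j^{2\delta}n^{-\rho_j}$ for some real $\rho_j$. Let $\Pi_n$ be the nearest point projection onto the closed ball with center $Z_n$ and radius $c_n$. The *candidates* in $J_j$ are the sequence $Z_n$ and the sequences $\Pi_nz_n(e)$, $e\in\mathcal E_j$.

Divide $J_j$ into the $2j+1$ blocks $B_t=\{n:t\le\log n<t+1\}$, and let $n_t=\lceil e^t\rceil$ and $\Delta=\lceil j^\delta\rceil$. For $n\in B_t$ put $y_n=\Pi_nZ_{n_{t+\Delta}}$. In block $B_t$, charge a candidate $u$ the amount

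$$\sum_{n\in B_t}\|u_n-y_n\|^2/(nc_n^2).$$

This charge lies in $[0,8]$ and is known at the start of $B_{t+\Delta}$.

We recall the bound for exponential weighting [6, Theorem 2.2]. Suppose there are $\tau$ rounds and $k$ candidates, with arbitrary charges in $[0,1]$. Then there are probability weights, depending continuously on the charges of earlier rounds only, whose total weighted charge exceeds that of any candidate by at most $(\frac12\tau\log k)^{1/2}$.

Run this scheme within $J_j$, separately on each residue class of $t$ modulo $\Delta$. On $B_t$ let $T_n$ be the resulting weighted mean of the candidates. By convexity and the Schwarz inequality, every candidate $u$ satisfies

$$\sum_{n\in J_j}\frac{\|T_n-y_n\|^2-\|u_n-y_n\|^2}{nc_n^2}\le 8\{\tfrac12\Delta(2j+1)\log(|\mathcal E_j|+1)\}^{1/2}=O(j^{1/2+\delta}). \tag{8}$$

Now assume (4), and let $j$ be large. We argue in three steps.

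(i) *The radius.* On $I_j\cup J_j\cup J_{j+1}$ we have $\|Z_n-\theta\|\le\frac12j^\delta a_n$. For $\nu\in I_j$ and $n\in J_j$ we have $\log n/\log\nu=1+O(j^{-1/2})$. Hence, uniformly in such $\nu,n$ and in $j^{-1}\le b\le j$,

$$(ba_\nu)^{\log n/\log\nu}\sim ba_n. \tag{9}$$

Since $a_n$ is eventually decreasing, it follows that on $J_j$

$$c_n\le2j^{3\delta}a_n,\qquad \|z-\theta\|\le3j^{3\delta}a_n\quad\text{whenever }\|z-Z_n\|\le c_n. \tag{10}$$

This proves (5).

Call $J_i$ *active* if $\|Z_\nu-\theta\|>i^{-\delta}a_\nu$ for some $\nu\in J_i$. Call $J_j$ *covered* if some $J_i$ with $j-j^{1/2}\le i\le j-2$ is active. In that case the corresponding $\nu$ has $\log\nu_j-\log\nu\ge2j-1$, so that $\|Z_{\nu_j}-\theta\|=o(j^{-\delta}a_\nu)$. By (7) and (9),

$$c_n\ge\tfrac12j^\delta a_n\ge\|Z_n-\theta\|\quad\text{throughout a covered window.} \tag{11}$$

(ii) *Change of normalization.* Suppose that $c_n\ge a_n/j$ for some $n\in J_j$. Together with (10), this gives $\rho_j-r=O(j^{-2}\log j)$. Thus $c_n/a_n$ is constant on $J_j$ up to a factor $1+O(j^{-1}\log j)$. Since total charges are $O(j)$, (8) and (10) yield, for every candidate,

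$$\sum_{n\in J_j}\frac{\|T_n-y_n\|^2}{na_n^2}\le\sum_{n\in J_j}\frac{\|u_n-y_n\|^2}{na_n^2}+O(j^{1/2+7\delta}). \tag{12}$$

The last term is $o(j)$. Note also that for $n\in B_t\subset J_j$,

$$\|Z_{n_{t+\Delta}}-\theta\|\le j^\delta e^{-r(\Delta-1)}a_n\le a_n/j. \tag{13}$$

(iii) *Summation.* Let $\Lambda_j$ be the $j$th term on the left of (6).

If $J_j$ is covered, then (12) holds, and $\Pi_n\theta=\theta$ by (11). Hence $\|y_n-\theta\|\le a_n/j$, and replacing $y_n$ by $\theta$ changes each side of (12) by $O(j^{3\delta})$. Projection does not increase the distance to $\theta$, and $9j^{6\delta}\le(\log n)^{1/5}$. So (10) gives $\|\Pi_nz_n(e)-\theta\|^2/a_n^2\le\ell_n(z_n(e))$. Therefore $\Lambda_j$ exceeds the $j$th minimum in (6) by at most $o(j)$.

If $J_j$ is not active, then $\Lambda_j=o(j)$. This is immediate when $c_n<a_n/j$ throughout $J_j$. Otherwise use (12) with $u=Z$, observing from (13) that $\|y_n-Z_n\|\le2j^{-\delta}a_n$ and $\|y_n-\theta\|\le3j^{-\delta}a_n$.

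There remain the windows that are active but not covered. If $j<j'$ index two of them, then $j'=j+1$ or $j'-j>(j')^{1/2}$. So there are $O(k^{1/2})$ of them up to index $k$. By (10) they contribute $O(k^{3/2+6\delta})=o(k^2)$. This proves (6). ∎

Give $\mathcal D$ the separable metric

$$d(f,g)=\int|f-g|+\|\theta(f)-\theta(g)\|.$$

The next lemma is a form of the classical compactness argument of decision theory.

LEMMA 2. *Let $\Gamma(S,f)=\sum_{n\le N}w_nE_f\|S_n-\theta(f)\|^2$, where $w_n\ge0$. If $\inf_S\sup_{f\in F}\Gamma(S,f)\le v<\infty$ for every class $F$ of a chain, then the same is true of the union of the chain.*

PROOF. Let $f_1,f_2,\cdots$ be dense in the union. Any finitely many of them lie in one class. So there are estimates $S^i$ with $\Gamma(S^i,f_l)\le v+1/i$ for $l\le i$. By projecting onto a large ball, we may take each $S^i$ bounded.

For suitable $\lambda_l>0$, the sequence $S^i$ is then bounded in the Hilbert space with squared norm $\sum_l\lambda_l\sum_nw_nE_{f_l}\|S_n\|^2$. Let $S$ be a Borel version of a weak limit point. Each $\Gamma(\cdot,f_l)$ is convex and continuous on this space, so $\Gamma(S,f_l)\le v$. By Fatou's lemma $\Gamma(S,\cdot)$ is lower semicontinuous for $d$, and the bound extends to the union. ∎

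DEFINITION. For a given rate, let $W_N(G)=\inf_S\sup_{g\in G}E_gA_N(S)$. The *local bound* at $f\in F$ is

$$V(f,F)=\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}W_N(\{g\in F:d(f,g)<\epsilon\}). \tag{14}$$

Using a constant estimate for small $n$ and a nearly minimax one for large $n$, we see that

$$V(f,F)\le\limsup_nM_n(F)/a_n^2. \tag{15}$$

THEOREM 1. *Let $Z$ be any estimate, and let the family $\mathfrak F$ be a countable union of chains. There is an estimate $T$ with the following property. If $f\in F\in\mathfrak F$, and if $a_n$ is a rate for which (4) holds with probability one at $\theta=\theta(f)$, then with probability one (5) holds and $R(T)\le V(f,F)$.*

PROOF. Take a countable base of balls $U$ for $(\mathcal D,d)$. For each of the given chains and each $U$, the sets $F\cap U$ form a chain. Enumerate these new chains. Let $N_k=\nu_{k+1}-1$, so that $\log N_k\sim k^2$.

Consider labels $e=(i,k,r',s',v)$. Here $r'\in(0,k]$ and $s'\in[-k,k]$ are multiples of $k^{-3}$, and $v\in(0,k]$ is a multiple of $k^{-1}$. Let primes on $A$ and $W$ refer to the rate $n^{-r'}(\log n)^{s'}$. By Lemma 2 there is an estimate $S^e$ such that

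$$E_gA'_{N_k}(S^e)\le v+1/k$$

whenever $g$ lies in a class $G$ of the $i$th chain with $W'_{N_k}(G)\le v$.

Let $\mathcal E_j$ consist of the labels with $i\le j\le k\le j^2$. Its size is bounded by a polynomial in $j$. For $j\ge2$, $n\in J_j$ and $q=\nu_{j-1}$, put

$$z_n(e)=S^e_{n-q}(X_{q+1},\cdots,X_n)\quad\text{if }n-q\in J_j.$$

In all other cases put $z_n(e)=0$. Let $T$ be given by Lemma 1.

Fix $f$, $F$, the rate, and a ball $U\ni f$ of the base for which $w=\limsup_NW_N(F\cap U)$ is finite. It suffices to prove that $R(T)\le w$ with probability one. Let $i$ index a chain containing $F\cap U$. For each large $k$ choose $r',s'$ within $k^{-3}$ of $r,s$. The two rates then agree on $3\le n\le N_k$ up to a factor $1+O(1/k)$. Let $v$ be the least permitted value not below $W'_{N_k}(F\cap U)$. The resulting label $e_k$ satisfies

$$\limsup_kE_fA_{N_k}(S^{e_k})\le w, \tag{16}$$

and it belongs to $\mathcal E_j$ for $k^{1/2}\le j\le k$.

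For these $j$ let $\xi_{jk}=\sum_{n\in J_j}\ell_n(z_n(e_k))/n$. Since $\nu_{j-1}/\nu_j=O(e^{-2j})$, we have, uniformly in $j$,

$$E_f\xi_{jk}\le(1+o(1))\sum_{n\in J_j}\frac{E_f\|S_n^{e_k}-\theta(f)\|^2}{na_n^2}+o(1).$$

Hence $\sum_jE_f\xi_{jk}\le(w+o(1))k^2$ by (16).

The variable $\xi_{jk}$ depends only on observations with indices strictly between $\nu_{j-1}$ and $\nu_{j+1}$. Thus the variables with $j$ of a given parity are independent. Moreover $0\le\xi_{jk}\le Ck^{7/5}$. Hoeffding's inequality gives, for some $c>0$,

$$P_f\Big\{\sum_j(\xi_{jk}-E_f\xi_{jk})>\epsilon k^2\Big\}\le2\exp(-c\epsilon^2k^{1/5}).$$

By the Borel–Cantelli lemma, $\limsup_kk^{-2}\sum_j\xi_{jk}\le w$ with probability one.

The windows with $j<k^{1/2}$ contribute only $O(k^{6/5})$ to the right side of (6). Therefore $\limsup_kA_{N_k}(T)\le w$. Since $\log N_{k+1}/\log N_k\to1$, we obtain $R(T)\le w$. ∎

REMARK. Given any countable list of estimates, we may add the first $j$ of them to $\mathcal E_j$. Then $R(T)\le R(S)$ for every $S$ in the list, on every sample sequence satisfying (4). This conclusion needs no independence.

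**3. Adaptation and a lower bound.** We next construct the preliminary estimate $Z$. The following notion accommodates an unknown radius as well as an unknown order of smoothness.

DEFINITION. A countable union of chains $\mathfrak F$ is a *scale* if there are chains $\mathfrak C_n$ with this property: each $F\in\mathfrak F$ is contained, for all large $n$, in some $G_n\in\mathfrak C_n$ such that

$$M_n(G_n)\le C_FM_n(F)\log\log n. \tag{17}$$

In particular, every chain is a scale.

THEOREM 2. *Assume one of the following.*

(a) *$\mathfrak F$ is a scale.*

(b) *$\mathfrak F$ is countable, and there are an estimate $Y$ and numbers $\epsilon_n\to0$ such that, whenever $f\in F\in\mathfrak F$, with probability one $\|Y_n-\theta(f)\|\le\epsilon_n$ for all large $n$.*

*Then there is one estimate $T$ such that, whenever $f\in F\in\mathfrak F$ and $a_n$ is a rate with $M_n(F)=O(a_n^2)$, with probability one (5) holds and*

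$$R(T)\le V(f,F)\le\limsup_nM_n(F)/a_n^2. \tag{18}$$

PROOF. By Theorem 1 and (15), it suffices to find an estimate $Z$ such that in all these cases, with probability one,

$$\|Z_n-\theta(f)\|=O(a_n(\log\log n)^{2r+1}). \tag{19}$$

We compute $Z$ at the times $n_t=\lceil e^t\rceil$ and hold it constant in between. To choose a point from a nonempty open set will mean to take the first member of a fixed dense sequence that lies in it. When there is nothing to choose from, we take $0$. This makes $Z$ a Borel estimate.

(a) We combine the majority device of Nemirovsky and Yudin [16] with the method of Lepski [14]. For large $t$, form $b_t=\lceil(\log t)^2\rceil$ disjoint groups of size $\mu_t=\lfloor n_t/b_t\rfloor$ from the first $n_t$ observations. For $0\le i\le t^2$ let $G_{ti}$ be the union of those $G\in\mathfrak C_{\mu_t}$ with $M_{\mu_t}(G)\le4^{-i}$. These sets decrease with $i$.

By Lemma 2, some function of $\mu_t$ observations has risk at most $2\cdot4^{-i}$ on $G_{ti}$. Apply it to each group. Let $O_{ti}$ be the set of points at distance less than $4\cdot2^{-i}$ from more than half of the resulting values. This set is open and has diameter at most $8\cdot2^{-i}$. Choose $Z_{n_t}$ from $\bigcap_{i\le I}O_{ti}$, where $I\le t^2$ is the largest index for which the intersection is nonempty.

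If $f\in G_{ti}$, each value is at distance less than $4\cdot2^{-i}$ from $\theta(f)$ with probability at least $7/8$. Hoeffding's inequality then gives $P_f\{\theta(f)\notin O_{ti}\}\le e^{-b_t/4}$. Since $\sum t^2e^{-b_t/4}<\infty$, with probability one, for all large $t$, we have $\theta(f)\in O_{ti}$ for every $i$ with $f\in G_{ti}$. Each such $i$ is then at most $I$, so

$$\|Z_{n_t}-\theta(f)\|\le8\cdot2^{-i}\quad\text{whenever }f\in G_{ti}. \tag{20}$$

By (17) we may take $4^{-i}=O(a_{\mu_t}^2\log t)$. As $a_{\mu_t}=O(a_{n_t}(\log t)^{2r})$, this proves (19).

(b) We use an enumeration argument in the manner of Cover [7]. Apply (a) to each class $F_k$ of $\mathfrak F$ alone, and denote the value obtained at time $n_t$ by $Z^k_t$. Let $\sigma_{kt}=8\cdot2^{-i}$ for the largest $i\in[0,t^2]$ with $M_{\mu_t}(F_k)\le4^{-i}$. If there is no such $i$, let $\sigma_{kt}=\infty$.

Enumerate the pairs $(k,u)$ of positive integers. Among the first $t$ pairs, *retain* those with $u\le t$ and

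$$\|Z^k_\tau-Y_{n_t}\|\le\sigma_{k\tau}+\epsilon_{n_t},\qquad u\le\tau\le t.$$

List the balls $\{z:\|z-Z^k_t\|<2\sigma_{kt}\}$ of the retained pairs in order. Choose $Z_{n_t}$ from the longest initial intersection that is nonempty.

On a given sample sequence call $(k,u)$ *true* if $\|Z^k_\tau-\theta(f)\|\le\sigma_{k\tau}$ for all $\tau\ge u$. With probability one, each true pair is retained for all large $t$, and each other pair is rejected for all large $t$. If $f\in F_k$, then by (20) some $(k,u)$ is true. For large $t$ all retained pairs up to this one are true, so their balls contain $\theta(f)$. Hence $\|Z_{n_t}-\theta(f)\|\le3\sigma_{kt}$, which gives (19). ∎

We now show that the first inequality of (18) is exact.

THEOREM 3. *Let $F\subset\mathcal D$ and let $a_n$ be a rate with $M_n(F)=O(a_n^2)$. Let $S$ be any estimate. Then for every $f\in F$ outside a set of the first category in $(F,d)$,*

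$$R(S)\ge V(f,F)\quad\text{with probability one.}$$

PROOF. Call an event a *cell* if, for some $k$, it requires each of $X_1,\cdots,X_k$ to lie in a specified dyadic cube of side $2^{-k}$. For a cell $B$, positive rationals $c,\epsilon$ and an integer $N_0$, put

$$D=\{g\in F:P_g(B\cap\{A_N(S)>c\})\le\epsilon P_g(B)\text{ for all }N\ge N_0\},$$

where $A_N(S)$ is computed with $\theta(g)$. The left side of the inequality is lower semicontinuous in $g$ by Fatou's lemma, and the right side is continuous. So $D$ is closed in $F$. The union of the boundaries of these countably many sets is of the first category.

Let $f$ lie outside that union, and suppose that $P_f\{R(S)<c\}>0$ for a rational $c$. It suffices to show that $V(f,F)\le c$.

For some $N_0$ the event $\Omega_0=\{A_N(S)\le c\text{ for all }N\ge N_0\}$ has positive probability. Given a rational $\epsilon>0$, the martingale convergence theorem provides a cell $B$ with $P_f(B)>0$ and $P_f(\Omega_0\mid B)\ge1-\epsilon$. Thus $f$ belongs to the corresponding set $D$, and hence to its interior.

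Choose a ball $U$ about $f$ in $F$, of radius at most $1$, that is contained in $D$. Take it so small that, for $g\in U$, we have $P_g(B)>0$ and the conditional laws of $(X_1,\cdots,X_k)$ given $B$ under $f$ and $g$ differ by at most $\epsilon$ in total variation. Form a randomized estimate $S'$ from $S$ by replacing $(X_1,\cdots,X_k)$ with an independent draw from the conditional law under $f$. Then

$$P_g\{A_N(S')>c\}\le2\epsilon,\qquad g\in U,\ N\ge N_0. \tag{21}$$

To pass to expectations we need an estimate with light tails. For large $n$, apply a nearly minimax estimate for $F$ to three disjoint groups of $\lfloor n/3\rfloor$ observations. Let $Q_n$ be a member of the closest pair among the three values. If two of the values are within $\lambda$ of $\theta(g)$, then $Q_n$ is within $3\lambda$. For the remaining $n$ put $Q_n=\theta(f)$.

Write $\zeta_n=\|Q_n-\theta(g)\|/a_n$. Chebyshev's inequality and independence give $P_g\{\zeta_n>b\}\le Cb^{-4}$ for all $b>0$, $n\ge3$ and $g\in U$. Here $C$ does not depend on $\epsilon$ or $U$. Hence $E_g[\zeta_n^2;\zeta_n>b]\le2Cb^{-2}$.

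Let $S''_n$ be the projection of $S'_n$ onto the ball with center $Q_n$ and radius $ba_n$. If $\zeta_n\le b$, the normalized squared error of $S''_n$ is at most that of $S'_n$, and at most $4b^2$. Otherwise it is at most $4\zeta_n^2$. By (21),

$$E_gA_N(S'')\le c+8\epsilon b^2+8Cb^{-2},\qquad g\in U,\ N\ge N_0.$$

Averaging $S''$ over the auxiliary draw removes the randomization and does not increase the risk. So $V(f,F)\le c+8\epsilon b^2+8Cb^{-2}$. Let $\epsilon\to0$ and then $b\to\infty$. ∎

REMARKS. (1) In the setting of Theorem 2, let $(F,d)$ be complete. By Baire's theorem, for any competitor $S$ there is a dense $G_\delta$ subset of $F$ on which $R(T)=V(f,F)\le R(S)$ with probability one. A constant estimate shows that an exceptional set must be allowed.

(2) Let $b_n\to\infty$ as slowly as we please. By (18), with probability one $\|T_n-\theta(f)\|\le b_na_n$ for all $n$ outside a set of logarithmic density zero.

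(3) If each class of a countable family has $M_n(F)=O(a_n^2)$ for some rate, the hypothesis on $Y$ in (b) is also necessary for the conclusion of Theorem 2. By (5), one may take $Y=T$ and $\epsilon_n=1/\log n$.

**4. The density at a point and the mode.** Take the point to be the origin. For a polynomial $p$, let $p_\gamma$ be the sum of its terms of degree less than $\gamma$, so that $p_0=0$. For $\beta,L>0$, let $\Sigma(\beta,L)$ be the class of densities $f$ for which some polynomial $p$ of degree less than $\beta$ satisfies

$$|f(y)-p_\gamma(y)|\le L\|y\|^\gamma\quad\text{for almost all }\|y\|\le1, \tag{22}$$

both for $\gamma=\beta$ and for the integers $0\le\gamma<\beta$. For fixed $L$ these classes form a chain.

Let $\mathcal D$ be the union of all the $\Sigma(\beta,L)$, and let $\theta(f)=p(0)$. This is the limit of the averages of $f$ over small balls about $0$, and we denote it by $f(0)$. Since $|p|\le2L$ on the unit ball, compactness shows that $\Sigma(\beta,L)$ is closed in $L_1$ and that $\theta$ is continuous on it. The class is therefore complete for $d$.

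A *kernel of order $\beta$* is a bounded Borel function $K$ of compact support, with integral one, whose moments of positive degree less than $\beta$ vanish. The corresponding estimates are

$$f_n(0)=\frac1{nh_n^m}\sum_{i=1}^nK(-X_i/h_n),\qquad h_n=cn^{-1/(2\beta+m)},\quad c>0. \tag{23}$$

The usual bounds on their bias and variance show that $M_n(\Sigma(\beta,L))=O(n^{-2\beta/(2\beta+m)})$.

THEOREM 4. *There is one estimate $T$ of $f(0)$ with the following properties. Let $\beta,L>0$ be arbitrary, let $f\in F=\Sigma(\beta,L)$, and let $a_n=n^{-\beta/(2\beta+m)}$.*

(i) *With probability one, $T_n\to f(0)$ and (18) holds.*

(ii) *For every kernel of order $\beta$ and every $c>0$, with probability one*

$$R(T)\le\limsup_na_n^{-2}E_f\{f_n(0)-f(0)\}^2.$$

(iii) *For a constant $c_0>0$ depending only on $\beta$ and $m$,*

$$V(f,F)\ge c_0L^{2m/(2\beta+m)}f(0)^{2\beta/(2\beta+m)}.$$

PROOF. (i) Let $\phi$ be a density vanishing on the unit ball. For $L'>L$ put $\eta=1-L/L'$. The map $g\mapsto(1-\eta)g+\eta\phi$ sends $\Sigma(\beta,L')$ into $\Sigma(\beta,L)$ and multiplies $\theta$ by $L/L'$. A sample from the image can be simulated from a sample from $g$, and the randomization can be averaged out. Hence

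$$M_n(\Sigma(\beta,L'))\le(L'/L)^2M_n(\Sigma(\beta,L)).$$

The classes with $L$ rational therefore form a scale, with $\mathfrak C_n=\{\Sigma(\beta,(\log\log n)^{1/2}):\beta>0\}$ for large $n$. Let $Z$ be the estimate satisfying (19) for this scale. Let $T$ be given by Theorem 1, applied to $Z$ and to these classes together with the classes (25) below. This proves (i) for rational $L$.

The map above moves points by at most $\eta(2+L')$ in the metric $d$. The same simulation argument, applied to the neighborhoods in (14), therefore gives

$$\limsup_{L'\downarrow L}V(f,\Sigma(\beta,L'))\le V(f,\Sigma(\beta,L)).$$

So (i) holds for every $L$.

(ii) Write $b_K(h,f)=\int K(u)f(-hu)\,du-f(0)$ and $B_K=\limsup_{h\downarrow0}h^{-\beta}|b_K(h,f)|$. For two kernels of order $\beta$ and small $h$, (22) gives

$$h^{-\beta}|b_K(h,f)-b_{K'}(h,f)|\le L\int|K(u)-K'(u)|\,\|u\|^\beta\,du. \tag{24}$$

Take $K'(u)=\lambda^{-m}K(u/\lambda)$ with $\lambda\to1$, and recall that $h_n/h_{n+1}\to1$. It follows that $B_K$ is also the upper limit along the sequence $h_n$. The right side of the inequality in (ii) thus equals

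$$c^{2\beta}B_K^2+c^{-m}f(0)\int K^2.$$

By (24), this expression is continuous under $L_2$ convergence of kernels of order $\beta$ supported in a fixed ball. The moment conditions depend only on $\lceil\beta\rceil$. So it suffices to treat $K$ in a fixed countable set, chosen independently of $f$ and $\beta$.

For such $K$, positive rationals $L,q,B$ and a positive integer $l$, the classes

$$\{g\in\Sigma(\beta,L):g(0)\le q,\ |b_K(h,g)|\le Bh^\beta\text{ for }0<h\le1/l\},\qquad\beta>0, \tag{25}$$

form a chain. On the class (25), the maximum risk of (23) is at most $(c^{2\beta}B^2+c^{-m}q\int K^2+o(1))a_n^2$. This class contains $f$ if $q>f(0)$, $B>B_K$, and $L,l$ are large. Apply Theorem 1 and (15), and then let $q\downarrow f(0)$ and $B\downarrow B_K$.

(iii) We may assume $f(0)>0$. Fix small $\eta,\epsilon>0$. Let $f^*$ equal $(1-\eta)p$ on $\|y\|\le\epsilon$ and $(1-\eta)f$ elsewhere, plus the multiple of $\phi$ that makes its integral one. Let $\psi$ equal $1$ on $\|y\|\le\frac12$, equal $-(2^m-1)^{-1}$ on $\frac12<\|y\|\le1$, and vanish elsewhere. Then $\int\psi=0$. For signs $\omega_i=\pm1$ put

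$$f_\omega(y)=f^*(y)+\kappa L\sum_{i\ge i_0}\omega_i2^{-i\beta}\psi(2^iy),\qquad\kappa=2^{-\beta-1}(1-2^{-\beta}).$$

Associate with $f_\omega$ the polynomial $(1-\eta)p+\kappa L\sum_{i\ge i_0}\omega_i2^{-i\beta}$.

Since $\psi(2^iy)=1$ unless $2^{-i}<2\|y\|$,

$$\kappa L\sum_{i\ge i_0}2^{-i\beta}|\psi(2^iy)-1|\le L\|y\|^\beta.$$

This is (22) for $\gamma=\beta$ on $\|y\|\le\epsilon$. For integers $1\le\gamma<\beta$, the left side of (22) on that ball is at most $(1-\eta)L\|y\|^\gamma+2L\|y\|^\beta$, which suffices when $\epsilon$ is small. The case $\gamma=0$ and the region $\epsilon<\|y\|\le1$ are handled by the factor $1-\eta$ when $\epsilon$ is small and $i_0$ is large.

Thus, choosing $\eta$, $\epsilon$ and $i_0$ in that order, we may place all the $f_\omega$ in any prescribed neighborhood of $f$ in $F$, with $f_\omega\ge f(0)/4$ on $\|y\|\le\epsilon$.

Reversing $\omega_i$ changes $f_\omega(0)$ by $2\kappa L2^{-i\beta}$. The chi-square divergence between the two densities is at most $CL^22^{-i(2\beta+m)}/f(0)$, where $C=C(\beta,m)$. For large $n$, take the least $i$ for which this bound is at most $1/n$. Let the signs be independent and uniform. By the two-point inequality [18, Chapter 2], the Bayes risk at sample size $n$ is at least an absolute constant times $(\kappa L2^{-i\beta})^2$. This is at least

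$$c_0L^{2m/(2\beta+m)}f(0)^{2\beta/(2\beta+m)}a_n^2.$$

The prior is the same for all $n$, so summing over $n$ bounds $W_N$ from below. Since $c_0$ does not depend on the neighborhood, (iii) follows. ∎

REMARKS. (1) By (iii) and Theorem 3, the rate $n^{-\beta/(2\beta+m)}$ cannot be improved throughout $\Sigma(\beta,L)$ in the sense of (2), even when $\beta$ and $L$ are known. This also shows that some restriction on $\mathfrak F$ is needed in Theorem 2, since (3) cannot hold for the family of all one-point classes.

(2) For the mode, take $H=R^m$ and let $\mathcal D$ be the uniformly continuous densities with a unique mode, as in [20]. Theorem 2(a) applies to every chain in $\mathcal D$, with no further condition to check. An example is a nested family of Hölder balls of orders $\beta\ge2$, restricted by $\|\theta\|\le1$ and by

$$f(y)\le f(\theta)-c\min\{\|y-\theta\|^2,1\}$$

for a fixed $c>0$. The theorem applies in the same way to $\int f^2$ on any chain of classes of square integrable densities. Penalties of the kind found in [11] and [10] are therefore absent, in the sense of (2), along almost every sample sequence.
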